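# Bayesian Federated Learning with Many Clients: An Exact Iterated-Logarithm Law for the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pFedBayes model of Zhang et al. learns a Gaussian prior over network weights jointly with a Gaussian posterior for each client. We ask what error remains when the clients are numerous enough to learn everything they share, and which clients bear it. For an arbitrary heterogeneous population of finite-dimensional client types, we give an explicit multiscale formula for the error of each client. It holds for every near-minimizer of the objective and every KL weight above one. With $n$ samples per client and noise variance $\sigma^2$, clients whose type is shared by a positive fraction of the population have error $(1+o(1))\sigma^2\log\log n/n$. Clients whose types are drawn from a density have error of smaller order. The cause is that Gaussian tails force a client to pay more KL divergence than its type requires, and the surplus is spent on fitting noise. For clustered populations, posterior averaging does not remove this error. We also find the exact error of the clustered model cFedBayes when it has too few priors, and show that the spike-and-slab model sFedBayes attains the optimal order $1/n$.

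## 1 Introduction

Personalized federated learning fits a model for each of $N$ clients that hold $n$ samples each. Zhang et al. [1], [2] proposed to do this by variational inference with a prior learned by the server. Their three models use a Gaussian prior (pFedBayes), a Bernoulli–Gaussian prior (sFedBayes), or several Gaussian priors (cFedBayes). Their error bounds have the single-client order $n^{-2\beta/(2\beta+d)}$, up to logarithms. These bounds depend neither on $N$ nor on how the clients are related.

Suppose that $N$ is large enough for the shared structure to be learned. What error is left, and who bears it? One would expect a client with many exact peers to do best, since it only has to recognize its group. We show that for pFedBayes these clients do worst.

The explanation is as follows. Locating a client's type to precision $n^{-1/2}$ takes some number $h$ of nats. A Gaussian posterior must also keep its tails away from the models of other types, which raises the KL cost to $h+\omega$. The narrower posterior then has about $e^{\omega}$ distinguishable positions of equal cost, and the optimizer selects the one that best matches the client's noise. Each nat used in this way adds $2\sigma^2/n$ to the error.

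### 1.1 Main Contributions

We first determine the error of pFedBayes client by client (Theorem 1). To first order it is $2\sigma^2\omega_n(z)/n$, where $\omega_n(z)$ measures how slowly the mass of the population grows around the client's type $z$. For a mixture of atoms and a density, the average error is $(\alpha+o(1))\sigma^2\log\log n/n$, where $\alpha$ is the total mass of the atoms. Blurring exact clusters lowers the error. For clustered populations, the posterior mean has the same error as a posterior draw (Theorem 2).

We then show that sFedBayes has error $O(1/n)$ for every population (Theorem 3). Thus sFedBayes is minimax optimal in this regime, while pFedBayes loses a factor of order exactly $\log\log n$.

Finally, we find the exact constant for cFedBayes with $K$ priors and more than $K$ types (Theorem 4). It is the mass of the population outside its $K-1$ most frequent types.

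### 1.2 Related Works

*Learned priors.* The guarantees in [1], [2] and for the hierarchical model FedHB [3] are upper bounds. Riou et al. [4] prove meta-learning bounds that improve with the number of tasks. For Gaussian priors and heterogeneous tasks, their bound retains a term of order $\log n/n$ times the parameter dimension. In our setting we replace such terms by an exact expression of order at most $\log\log n/n$, with a constant free of dimension. We know of no earlier matching lower bound for these estimators. We do not use the bounds of [1], whose proof treats the learned prior as fixed.

*Clustered and exact analyses.* For clustered linear models, IFCA [5] attains the pooled rate up to a term exponentially small in $n$, so clustered data do not inherently impose the error found here. Cheng et al. [6] compute exact risks of several federated methods in high-dimensional linear regression.

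*Variational autoencoders.* It is well known that the KL term can exceed the information transmitted [7]. Dai et al. [8] store a training set in intervals of one latent coordinate, and our construction develops that idea. Dai and Wipf [9] study the leading logarithmic term of the KL cost for data on a manifold. Our results concern a lower-order term and its effect on prediction.

*Tools.* We use the standard PAC-Bayesian method [10] and the principle that information limits correlation with noise [11]. Encoding noise by the index of its largest coordinate comes from lossy compression [12]. Lemma 3 uses the classical change of measure through a Rényi divergence.

## 2 Problem Formulation

Client $i$ has an unobserved type $z_i\sim\pi$ on $[0,1)^k$ and observes
$$y^i_t=g_{z_i}(x^i_t)+\varepsilon^i_t,\qquad x^i_t\sim P_X\text{ on }[0,1]^d,\quad \varepsilon^i_t\sim\mathcal N(0,\sigma^2),\quad t=1,\dots,n.$$
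All types, inputs and noises are independent. The family $g$ and the population $\pi$ are unknown, and $\pi$ may depend on $n$. We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $|\cdot|$ for the maximum norm of a vector.

Let $f_\theta$ be a fully connected ReLU network with $L$ hidden layers of width $M$ and $T$ parameters, with output clipped to $[-F,F]$. Let $l_i(\theta)$ be the log-likelihood ratio of $g_{z_i}$ to $f_\theta$ on client $i$'s data. Up to a term free of the variational parameters, all three models of [1] minimize
$$\mathcal L=\frac1N\sum_{i=1}^N\Big[\int l_i\,dq^i+\zeta\,\mathrm{KL}(q^i\|w^i)\Big]\tag{1}$$
over posteriors $q^i$ and priors $w^i$. We fix $\zeta>1$; the experiments in [1] use $\zeta=10$.

- In pFedBayes, $w^i=w$ and all distributions are product Gaussians.
- In sFedBayes, $w^i=w$ and each coordinate has the form $\lambda\mathcal N(\mu,s^2)+(1-\lambda)\mathrm{Dirac}(0)$, with $\lambda\in[0,1]$.
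- In cFedBayes, all distributions are product Gaussians and each client chooses $w^i$ among $K$ learned priors.

Means lie in $[-B,B]$ and standard deviations in $(0,B]$. A *solution* is any measurable feasible point with $\mathcal L\le\inf\mathcal L+1$. The generalization error of client $i$ is
$$R_i=\int\|f_\theta-g_{z_i}\|^2\,dq^i(\theta).$$
The Hellinger error of [1] lies between two constant multiples of $R_i$.

## 3 Personalized Federated Learning with a Gaussian Prior

### 3.1 Theoretical Analysis

We begin with the quantity that governs the error. Put $\ell=\frac12\log\log n$ and $J=\lceil\ell\rceil$, and define the scales
$$\delta_0=2^{-\lceil(\log_2n)/2\rceil},\qquad \delta_j=\min\{1,\,2^{\lfloor e^{2j}\rfloor-1}\delta_0\}.$$
For large $n$ we have $\delta_J=1$ and, with an absolute constant $c>0$,
$$ce^{2j}\le\log(\delta_j/\delta_0)\le e^{2j},\qquad 1\le j\le J.\tag{2}$$
Let $D_j(z)$ be the dyadic cube of side $\delta_j$ containing $z$, called a cube of level $j$. Put $h_j(z)=-\log\pi(D_j(z))$ and
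$$\boxed{\ \omega_n(z)=\max_{0\le j\le J}\Big\{j-\log\frac{\pi(D_j(z))}{\pi(D_0(z))}\Big\}.\ }\tag{3}$$
Then $0\le\omega_n\le J$ and $h_0+\omega_n=\max_j(h_j+j)$. Let $H=\int h_0\,d\pi$, and let $Q$ be the number of level-0 cubes of positive mass.

**Assumption 1.** The function $g$ is continuous, $|g|\le F-1$, and $\|g_z-g_{z'}\|_\infty\le C_0|z-z'|$. On a Borel set $\mathcal Z$ with $\pi(\mathcal Z)=1$, we also have $\|g_z-g_{z'}\|\ge c_0|z-z'|$. The first input coordinate has a bounded density.

**Assumption 2.** For a fixed $\rho>0$, there are sets $\mathcal Z_1,\mathcal Z_2\subset\mathcal Z$ at distance at least $\rho$, each of mass at least $\rho$.

**Assumption 3.** Some ReLU network $\tilde g_z(x)$ with at most $L-3$ hidden layers, width at most $M-1$ and parameters bounded by $B$ satisfies $\sup|\tilde g-g|\le n^{-1/2}$. Moreover, for a sufficiently large constant $C_1$,
$$\min(M,B)\ge C_1Q\log n,\qquad N\ge TL\log(nBT).$$

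Assumption 1 covers any finite set of continuous functions that are distinct in $L^2(P_X)$. It also covers personalized linear heads on linearly independent continuous features. Assumption 2 holds for every fixed $\pi$ other than a point mass. For Hölder-smooth $g$, Assumption 3 can be met with $T$ and $N$ polynomial in $n$. For finitely many types computed by fixed networks, polylogarithmic $T$ and $N$ suffice.

Throughout, $n$ is large. The constants $c,C$ may depend on $g,P_X,\sigma,F,\zeta$ and the constants in the assumptions. They depend on $\pi$ and $K$ only in statements where these are fixed.

Lemma A.1 allows us to round the learned priors to a deterministic finite set at negligible cost. The lemmas below refer to the rounded solution, and their proofs are in Appendix A.

We drop the client index. Brackets $\langle\cdot\rangle$ denote integration under the client's posterior, and $\kappa$ is its KL term. We write $h_j$ and $\omega$ for the values at the client's type. The symbol $\mathbb E$ averages over the data and a uniformly chosen client.

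For a function $f$ with $|f|\le F$, put $\Delta=f-g_z$ and
$$A=\frac{\sum_t\Delta(x_t)^2}{2\sigma^2},\qquad A'=\frac{n\|\Delta\|^2}{2\sigma^2},\qquad G=\frac{\sum_t\varepsilon_t\Delta(x_t)}{2\sigma^2\sqrt A},$$
with $G=0$ if $A=0$. Also put
$$Y=(\sqrt A-G)^2,\qquad V=\frac{\sigma^2}{4F^2}(\sqrt A-\sqrt{A'})^2.$$
For $f=f_\theta$ we have $l=Y-G^2$ and $\langle A'\rangle=nR/(2\sigma^2)$.

The first lemma says that the KL term must pay both for the type, through $h_0$, and for alignment with the noise, through $G^2$.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and consider any of the three models. Fix disjoint Borel sets $\Theta_1,\Theta_2\subset\mathbb R^T$, possibly empty. Put $U(\theta)=-\log w^i(\Theta_r)$ on $\Theta_r$ and $U=0$ elsewhere, and let $X=\mathbb E\langle Y+G^2+V+U\rangle$. Then*
$$\mathbb E\big(\langle G^2+V+U\rangle+h_0-\kappa\big)_+\le C+C\log(1+X),\tag{4}$$
$$\mathbb E\langle A'\rangle+X\le C+C(\mathbb E\mathcal L-\zeta H)_+.\tag{5}$$

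The second lemma comes from a feasible point that pays $h_0+\omega$ nats and recovers $\omega$ units of log-likelihood from the noise.

**Lemma 2.** *Under Assumptions 1 and 3, pFedBayes satisfies*
$$\mathbb E\mathcal L\le\zeta H+(\zeta-1)\mathbb E\omega+C\log\ell.$$

The third lemma widens a Gaussian posterior. This saves $r$ nats and loses a factor of about $e^{2r}$ in every tail exponent.

**Lemma 3.** *Let $q,w$ be nondegenerate product Gaussians in any dimension, and let $0\le r\le\mathrm{KL}(q\|w)$. There is a Gaussian $q^\circ$ with $\mathrm{KL}(q^\circ\|w)\le\mathrm{KL}(q\|w)-r$ such that, for every Borel set $E$,*
$$\log\frac1{q(E)}\le9e^{2r}\Big(r+\log\frac1{q^\circ(E)}\Big).$$

Applying this at every scale shows that the extra cost $\omega$ cannot be avoided.

**Lemma 4.** *Under Assumptions 1–3, pFedBayes satisfies $\mathbb E(h_0+\omega-\kappa)_+\le C\log\ell$.*

Lemmas 1, 2 and 4 together give the main result.

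**Theorem 1.** *Under Assumptions 1–3, every pFedBayes solution satisfies*
$$\frac1N\sum_{i=1}^N\mathbb E\left(\sqrt{\frac{nR_i}{2\sigma^2}}-\sqrt{\omega_n(z_i)}\right)^2\le C\log\log\log n.$$

*Proof.* Put $X_1=\kappa-h_0-\omega$ and $X_2=\kappa-h_0-\langle G^2+V\rangle$. Lemma 2 and (5) give $X\le C\ell$. By Lemma 4 and (4), the negative parts of $X_1$ and $X_2$ have mean at most $C\log\ell$. Now
$$\langle l\rangle+\zeta\kappa-\zeta h_0-(\zeta-1)\omega=\langle Y+V\rangle+X_2+(\zeta-1)X_1,$$
and the left side has mean at most $C\log\ell$ by Lemma 2. Hence
$$\mathbb E\big[\langle Y+V\rangle+|X_1|+|X_2|\big]\le C\log\ell.\tag{6}$$
Since $\langle G^2\rangle-\omega=X_1-X_2-\langle V\rangle$, it follows that
$$\mathbb E\big(\langle G^2\rangle^{1/2}-\sqrt\omega\big)^2\le\mathbb E|\langle G^2\rangle-\omega|\le C\log\ell.$$
The triangle inequality in $L^2(q)$ gives
$$\big|\langle A'\rangle^{1/2}-\langle G^2\rangle^{1/2}\big|\le\langle Y\rangle^{1/2}+C\langle V\rangle^{1/2},$$
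and (6) completes the proof. ∎

### 3.2 Consequences

Let $e_n=\sigma^2\log\log n/n$.

**Corollary 1.** *Under Assumptions 1–3, pFedBayes satisfies $\mathbb ER\le(1+o(1))e_n$ uniformly in $\pi$. Moreover:*

*(a) Let $\pi$ be fixed and equal to the sum of an atomic part of mass $\alpha$ and an absolutely continuous part. Then $\mathbb ER=(\alpha+o(1))e_n$.*

*(b) Let $k=1$ and $a\ge0$. Let $\pi$ be uniform on two or more intervals with fixed distinct centers and common length $\tau=n^{-1/2}(\log n)^{a/2}$. Then $\mathbb ER=((1-a)_++o(1))e_n$.*

*Proof.* Theorem 1 and $\omega\le J$ give $\mathbb ER/e_n=\mathbb E\omega/\ell+o(1)$, which proves the upper bound.

(a) At an atom $z$, we have $J+\log\pi(\{z\})\le\omega\le J$. At almost every point of the absolutely continuous part, Lebesgue differentiation bounds $\pi(D)/\mathrm{vol}(D)$ away from $0$ and $\infty$ over all dyadic cubes $D\ni z$. There (2) gives $\omega\le C(z)$. Apply bounded convergence to $\omega/\ell$.

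(b) We have $h_0\ge\log(\tau/\delta_0)\ge a\ell$. Level $j$ has at most $C(1+\tau/\delta_j)$ cubes of positive mass. So outside a set of mass $O(1/\ell)$, we have $h_j\le(\log(\tau/\delta_j))_++3\log\ell$ for all $j$. There $h_0=a\ell+O(\log\ell)$ and, by (2), $\max_j(h_j+j)=\max(1,a)\ell+O(\log\ell)$. ∎

**Remark 1.** The leading constants do not depend on $\zeta$, on $k$, or on the architecture. Suppose that half the clients are identical and the rest have types drawn from a density. The identical clients then have error $(1+o_P(1))e_n$, while the others have error $O_P(\log\log\log n/n)$.

Predictions are usually averaged over the posterior, which would remove any error due only to posterior spread. Let $\bar R_i=\|\int f_\theta\,dq^i-g_{z_i}\|^2$. The next result is proved in Appendix B.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\pi$ fixed and finitely supported. Every pFedBayes solution satisfies $\mathbb E|\bar R/e_n-1|\to0$.*

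## 4 Sparse Federated Learning with a Bernoulli–Gaussian Prior

The Bernoulli gates of sFedBayes were introduced to speed up inference. They can also encode a type with no surplus.

**Theorem 3.** *Under Assumptions 1 and 3, every sFedBayes solution satisfies $\mathbb ER\le C/n$.*

*Proof.* List the level-0 cubes of positive mass, with masses $p_1,\dots,p_Q$ and centers $\bar z_1,\dots,\bar z_Q$. Take $Q$ first-layer neurons with zero input weights. Their biases $\gamma_r$ have slabs centered at $1$ and stick-breaking prior inclusion probabilities $p_r/(p_r+\dots+p_Q)$.

A client in cube $r$ switches the first $r-1$ gates off and gate $r$ on, and otherwise keeps the prior. Its KL term is exactly $-\log p_r=h_0$. Let all slab variances tend to zero. The next two layers compute
$$\sum_s\bar z_s\Big(\gamma_s-\sum_{s'<s}\gamma_{s'}\Big)_+=\bar z_r,$$
and the remaining layers compute $\tilde g_{\bar z_r}$. This function is within $Cn^{-1/2}$ of $g_z$, so $l$ has mean at most $C$. Thus $\mathbb E\mathcal L\le\zeta H+C$, and (5) applies. ∎

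**Remark 2.** For $g_z\equiv z$ and uniform $\pi$, each client faces a normal location problem with Bayes risk of order $1/n$. The minimax error over the admissible populations for this $g$ is therefore of order $1/n$. It is attained by sFedBayes. By Corollary 1, the worst-case error of pFedBayes is $(1+o(1))e_n$.

## 5 Clustered Federated Learning with Several Gaussian Priors

**Theorem 4.** *Let Assumptions 1 and 3 hold. Let $\pi$ be fixed and consist of $K_0$ atoms of masses $\pi_1\ge\dots\ge\pi_{K_0}$, and fix $K$. If $K\ge K_0$, every cFedBayes solution satisfies $\mathbb ER\le C/n$. If $K<K_0$, every solution satisfies*
$$\mathbb ER=(\alpha_K+o(1))e_n,\qquad\alpha_K=\pi_K+\dots+\pi_{K_0}.$$

*Proof.* A type with a prior of its own can take $q=w$, concentrated at a network computing $\tilde g_z$. This costs at most $C$, so (5) settles the case $K\ge K_0$.

Let $K<K_0$. Give the $K-1$ most frequent types their own priors, and let the others use the construction of Lemma 2. By (A.4),
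$$\mathbb E\mathcal L\le(\zeta-1)\alpha_K\ell+C\log\ell.$$
By (5) and $\zeta\mathbb E\kappa\le\mathbb E\mathcal L+X$, the quantities $X$, $\mathbb E\langle A'\rangle$ and $\mathbb E\kappa$ are all $O(\ell)$. Call a client *good* if $\kappa\le\ell^2$ and $\langle A'\rangle\le\ell^2$. A client is good with probability tending to one.

Suppose good clients of distinct types $z,z'$, with posteriors $q,q'$, share a prior $w$. Let
$$E=\{\theta:\|f_\theta-g_{z'}\|<\|g_z-g_{z'}\|/2\}.$$
Markov's inequality gives $q(E)\le C\ell^2/n$ and $q'(E)\ge1/2$. By data processing, the latter implies $\log(1/w(E))\le2(\ell^2+\log2)$. Lemma 3 with $r=\kappa$ has $q^\circ=w$, so $\frac12\log n\le Ce^{2\kappa}\ell^2$. Hence $\kappa\ge\ell-C\log\ell$.

With probability tending to one, every type has a good client. Some prior then serves good clients of two types, so at most $K-1$ priors serve good clients of only one type. The last bound therefore holds for all good clients outside at most $K-1$ types. By the law of large numbers, $\mathbb E\kappa\ge(\alpha_K-o(1))\ell$.

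With $X_2$ as in Theorem 1,
$$\mathbb E[\langle Y+V\rangle+X_2]=\mathbb E\mathcal L-H-(\zeta-1)\mathbb E\kappa\le o(\ell).$$
By (4), the negative part of $X_2$ has mean $O(\log\ell)$. Hence $\mathbb E\kappa=\alpha_K\ell+o(\ell)$ and $\mathbb E[\langle Y+V\rangle+|X_2|]=o(\ell)$. It follows that $\mathbb E\langle G^2\rangle$, and then $\mathbb E\langle A'\rangle$, equal $\alpha_K\ell+o(\ell)$. ∎

## 6 Conclusions

With many clients, the error of pFedBayes is determined by the KL divergence that Gaussian tails force it to waste. Formula (3) measures this waste for each client, and it is largest for clients with many exact peers and few near ones. Extra priors remove it one type at a time, and Bernoulli gates remove it altogether.

The results are asymptotic, and $\log\log n$ grows slowly, so we make no claim about the size of the effect at practical sample sizes. They concern near-minimizers of (1), which gradient methods need not reach. The boundary case $\zeta=1$ remains open.

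## Appendix A: Proof of Lemmas

We repeatedly use the Donsker–Varadhan inequality
$$\int\Phi\,dq\le\mathrm{KL}(q\|w)+\log\int e^\Phi dw.\tag{A.1}$$

### A.1 Two Auxiliary Lemmas

**Lemma A.1.** *Under Assumption 3, there is a deterministic set $\mathcal W$ of priors with $\log|\mathcal W|\le CN$ and the following property. Every solution can be replaced by distributions of the same form with priors in $\mathcal W$. This raises $\mathbb E\mathcal L$ by at most $C$, and changes $nR$ and $n\bar R$ by $o(1)$ in mean absolute value.*

*Proof.* Let the client's prior have means $\mu_m$ and standard deviations $s_m$. Round them to values $\mu_m'\in[-B,B]$ and $s_m'\in(0,B]$ on grids of mesh $\eta$. Write $\theta_m=\mu_m+s_mu_m$, and push both prior and posterior forward to $\theta_m'=\mu_m'+s_m'u_m$. At a spike, set $u_m=0$ and $\theta_m'=0$. The KL term is unchanged.

For sFedBayes, also replace each prior inclusion probability $\lambda$ by $(\lfloor T\lambda\rfloor+1)/(T+2)$. Neither $\lambda$ nor $1-\lambda$ shrinks by more than a factor $1+2/T$, so $\kappa$ increases by at most $2$.

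We have $|l|\le C\sum_t(1+|\varepsilon_t|)$, so comparison with $q^i=w^i$ gives $\mathbb E\kappa\le Cn$. By (A.1) with $\Phi=\|u\|_2^2/4$, we get $\langle\|u\|_2^2\rangle\le4\kappa+2T$. Hence $|u|\le b:=Tn^3$ except with probability $Cn^{-5}$.

When $|u|\le b$, induction over the layers gives
$$\|f_\theta-f_{\theta'}\|_\infty\le(L+1)\big(2Bb(M+1)\big)^{L+1}\,2b\eta.$$
This is at most $n^{-3}$ for some $\eta$ with $\log(B/\eta)\le CL\log(nBT)$. The resulting set of priors has $\log|\mathcal W|\le CTL\log(nBT)\le CN$.

Since outputs are clipped, $\mathbb E\langle\|f_\theta-f_{\theta'}\|_\infty^2\rangle\le Cn^{-5}$. By Cauchy–Schwarz, each of $\langle l\rangle$, $nR$ and $n\bar R$ changes by $O(n^{-3/2})$ in mean absolute value. ∎

**Lemma A.2.** *Let $\mathcal V$ be a deterministic set with $\log|\mathcal V|\le CN$. For $v\in\mathcal V$, let $Z_v\ge0$ be a function of one client's type and data, with mean at most $b$. Then every $\hat v\in\mathcal V$ chosen from all the types and data satisfies $\mathbb E\log(1+Z_{\hat v})\le\log(1+b)+C$.*

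*Proof.* By Jensen's inequality and independence of the clients,
$$N\,\mathbb E\log(1+Z_{\hat v})\le\log\mathbb E\sum_v\prod_i(1+Z_{v,i})\le\log|\mathcal V|+N\log(1+b).\qquad∎$$

### A.2 Proof of Lemma 1

Fix $f$ with $|f|\le F$, and define
$$\Phi(f)=G^2+V+h_0-\log(1+G^2)-k\log(1+A').$$
We claim that
$$\mathbb Ee^{\Phi(f)}\le C.\tag{A.2}$$
We integrate over the noise, the inputs and the type in turn.

Given the type and inputs, $G$ is $\mathcal N(0,1/2)$ or zero. So $e^{G^2}/(1+G^2)$ has mean at most $\sqrt\pi$.

Given the type, $A$ has mean $A'$ and is a sum of independent terms in $[0,b]$, where $b=2F^2/\sigma^2$. Chernoff's bound at level $a$ has exponent
$$\frac{a\log(a/A')-a+A'}b\ge\frac{(\sqrt a-\sqrt{A'})^2}b.$$
Hence $\mathbb P(V\ge v\mid z)\le2e^{-2v}$ and $\mathbb E[e^V\mid z]\le3$.

By Assumption 1, the set $\{z\in\mathcal Z:A'\le4^r\}$ has diameter at most $C2^r\delta_0$. It therefore meets at most $C2^{kr}$ level-0 cubes. The $\pi$-integral of $e^{h_0}$ over each cube is at most one, so
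$$\int e^{h_0}(1+A')^{-k}d\pi\le C\sum_{r\ge0}2^{kr}4^{-k(r-1)}\le C.$$
This proves (A.2).

Put $Z_w=\int e^{\Phi(f_\theta)+U(\theta)}dw$. Since $\int e^Udw\le3$, this has mean at most $C$ for each fixed $w\in\mathcal W$. For cFedBayes, use the sum of $Z_w$ over the $K$ priors, indexed by $\mathcal W^K$. By (A.1),
$$\langle G^2+V+U\rangle+h_0-\kappa\le\log(1+Z_w)+\langle\log(1+G^2)\rangle+k\langle\log(1+A')\rangle.$$
The right side is nonnegative, and $A'\le C(V+Y+G^2)$. So Lemma A.2 and Jensen's inequality give (4), and also $\mathbb E\langle A'\rangle\le CX$.

The quantity $X$ is finite, because $G^2\le\sum_t\varepsilon_t^2/(2\sigma^2)$ and $\langle U\rangle\le\kappa+\log3$. Substituting (4) into $\mathbb E\mathcal L=\mathbb E[\langle Y-G^2\rangle+\zeta\kappa]$ yields
$$\mathbb E\mathcal L-\zeta H\ge\min(1,\zeta-1)X-C-C\log(1+X),$$
which implies (5). ∎

### A.3 Proof of Lemma 2

We construct a feasible point. It may depend on the types and noises, since it serves only to bound the infimum.

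Only one weight $u$ is personalized. It is the bias of a first-layer neuron with zero input weights. In every other coordinate the posteriors equal the prior, and we let the common variance tend to zero. By bounded convergence, those weights may be treated as deterministic.

*Step 1: test functions.* Let $W=\lceil e^J\rceil$. Split the range of the first input coordinate into $W$ intervals of probability $1/W$. On each, place a trapezoid with ramps of length $c/W$, so that its plateau has probability at least $1/(2W)$. Normalizing gives functions $\varphi_1,\dots,\varphi_W$ with disjoint supports and
$$\|\varphi_a\|=1,\qquad0\le\varphi_a\le\sqrt{2W},\qquad\int\varphi_a\,dP_X\le W^{-1/2}.$$
Put $n_a=\sum_t\varphi_a(x_t)^2$ and $S_a=\sum_t\varepsilon_t\varphi_a(x_t)$. Variance bounds give
$$\mathbb E|n_a-n|\le\sqrt{2Wn},\qquad\mathbb E\max_a\sum_t\varphi_a(x_t)\le nW^{-1/2}+W\sqrt n.\tag{A.3}$$

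*Step 2: layout.* For each cube $D$ of positive mass, put $p(D)=\pi(D)+1/Q$. Cubes at different levels are treated as distinct. We assign intervals recursively.

- A level-0 cube gets an interval of length $p(D)$. It is divided into $\lceil e^{\omega}\rceil\le W$ equal *slots* $(D,a)$, where $\omega$ is the value of $\omega_n$ on $D$.
- A cube of level $j\ge1$ gets the concatenation of the intervals of its level-$(j-1)$ subcubes, with a *margin* of length $p(D)$ added at each end.

The layout fits in $[0,\Lambda]$, where $\Lambda=4J+2$.

On the middle half of each slot or margin of $D$, let $\hat z(u)$ be the center of $D$. Interpolate linearly between these pieces and extend by constants. Let $\chi_{D,a}$ be the trapezoid that equals one on the middle half of slot $(D,a)$ and vanishes outside that slot. With $b_D=\sigma\sqrt{2\omega/n}$, let the network compute
$$\tilde g_{\hat z(u)}(x)+\sum_{(D,a)}\min\{\chi_{D,a}(u),\,b_D\varphi_a(x)\}.$$
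The functions $\hat z$, $\chi_{D,a}$ and $\varphi_a$ have $O(Q(W+J))$ breakpoints in total, and their slopes are $O(QW)$. Since $\min(s,t)=s-(s-t)_+$, three hidden layers suffice to prepare $x$, $\hat z$ and the sum. One extra neuron carries the sum alongside $\tilde g$. Assumption 3 therefore accommodates this network. At most one summand is nonzero, so clipping is inactive.

*Step 3: the KL term.* Give $u$ the prior $\mathcal N(0,\Lambda^2)$. A client in $D$ chooses the slot $(D,a)$ with the largest $S_a$. If $u_0$ is the midpoint of that slot, the client takes
$$u=u_0+s\xi,\qquad\xi\sim\mathcal N(0,1),\qquad s=\frac{e^{-h_0-\omega}}{64\ell}.$$
Then $\kappa\le\log(\Lambda/s)+1\le h_0+\omega+C\log\ell$.

*Step 4: the main part of the loss.* Condition on $z$, and let $O_j=\{|\xi|>8\ell e^j\}$. The slot has length at least $e^{-h_0-\omega}/2$, so off $O_0$ the weight $u$ lies in its middle half. There $\Delta=\Delta_0+b_D\varphi_a$, where $\Delta_0$ depends only on $z$ and $\|\Delta_0\|_\infty\le Cn^{-1/2}$.

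By (A.3), the terms of $l$ involving $\Delta_0$ have total mean at most $C$. The remaining terms are
$$\frac{\omega n_a}n-\sqrt{2\omega}\,\frac{S_a}{\sigma\sqrt n}.$$
The first has mean at most $\omega+o(1)$ by (A.3).

For the second, write $S_a=\sigma\sqrt{n_a}\,\Gamma_a$, where the $\Gamma_a$ are independent standard normals that are independent of the inputs. By (A.3), replacing each $n_a$ by $n$ changes the expected maximum of $S_a/(\sigma\sqrt n)$ by $O(W^{3/2}n^{-1/2})$. The standard expansion of the Gaussian maximum gives
$$\sqrt{2\omega}\;\mathbb E\max_{a\le\lceil e^\omega\rceil}\Gamma_a\ge2\omega-C\log(2+\omega).$$
Since $\xi$ is independent of the data and $J\,\mathbb P(O_0)\le C$, the event $O_0^c$ contributes at most $-\omega+C\log\ell$ to the mean of $l$.

*Step 5: the tails.* Off $O_j$, with $j\ge1$, definition (3) gives
$$|u-u_0|\le e^{j-h_0-\omega}/8\le\pi(D_j(z))/8.$$
So $u$ lies between the midpoints of the two margins of $D_j(z)$, and $|\hat z(u)-z|\le\delta_j$ by convexity. For $j=J$ the last inequality always holds.

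Whenever $|\hat z(u)-z|\le\delta_{j+1}$, inequality (2) gives
$$A\le C\exp(15e^{2j})+C\ell\max_an_a/n.$$
Given $z$ and $\xi$, the network is one of at most $W$ fixed functions, so $G^2$ has conditional mean at most $C\ell$. Since $l\le2A+G^2$, the event $O_0$ contributes at most
$$C\sum_{j=0}^{J-1}\exp(-32\ell^2e^{2j})\big(\exp(15e^{2j})+\ell\big)\le C.$$

Altogether, the constructed point satisfies
$$\mathbb E[\langle l\rangle+\zeta\kappa\mid z]\le\zeta h_0+(\zeta-1)\omega+C\log\ell.\tag{A.4}$$
Averaging over $z$ and using Lemma A.1 proves the lemma. ∎

### A.4 Proof of Lemma 3

Let $\phi=\log(dq/dw)$ and $\Psi(t)=\log\int e^{t\phi}dw$. For $t\in[0,1]$, the measure $dq_t=e^{t\phi-\Psi(t)}dw$ is a product Gaussian. By convexity of $\Psi$,
$$\mathrm{KL}(q\|w)-\mathrm{KL}(q\|q_t)=t\Psi'(1)-\Psi(t)\ge t\Psi'(t)-\Psi(t)=\mathrm{KL}(q_t\|w).$$
By continuity, we may choose $q^\circ=q_t$ with $\mathrm{KL}(q\|q^\circ)=r$. This gives the first claim.

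Standardize so that $q^\circ=\mathcal N(0,I)$ and $q=\bigotimes_m\mathcal N(\mu_m,v_m)$. With $\psi(v)=v-1-\log v$, we have $2r=\sum_m(\psi(v_m)+\mu_m^2)$. Hence $v_m\ge2\lambda$ for every $m$, where $\lambda=e^{-2r-1}/2$.

A coordinate with parameters $(\mu,v)$ contributes
$$\frac\lambda2\log v-\frac12\log(1-y)+\frac{\lambda(1+\lambda)\mu^2}{2v(1-y)},\qquad y=\lambda\Big(\frac1v-1\Big),$$
to $\log\int(dq^\circ/dq)^{1+\lambda}dq$. Here $|y|\le1/2$ and $1-y\ge1/2+\lambda$, so the last term is at most $\mu^2/2$.

Since $-\log(1-y)\le y+y^2$, the first two terms sum to at most $\lambda\psi(1/v)/2+y^2/2$. With $\underline v=\min(v,1)\ge2\lambda$, elementary calculus gives
$$\psi(1/v)\le\psi(v)/\underline v,\qquad(1/v-1)^2\le2\psi(v)/\underline v^2.$$
So these two terms sum to at most $\psi(v)/2$.

Summing over coordinates gives $\int(dq^\circ/dq)^{1+\lambda}dq\le e^r$. Hölder's inequality then yields $q^\circ(E)^{1+\lambda}\le e^rq(E)^\lambda$. Take logarithms and use $(1+\lambda)/\lambda\le9e^{2r}$. ∎

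### A.5 Proof of Lemma 4

Let $c_1=c_0\rho/4$, and apply Lemma 1 with the disjoint sets
$$\Theta_r=\Big\{\theta:\inf_{z'\in\mathcal Z_r}\|f_\theta-g_{z'}\|<c_1\Big\},\qquad r=1,2.$$
Together with Lemma 2, it gives
$$\mathbb E\langle A'+U\rangle\le C\ell,\qquad\mathbb E(h_0-\kappa)_+\le C\log\ell.$$

A client with $z\in\mathcal Z_r$ has $q(\Theta_r)\ge1-C\langle A'\rangle/n$. By the inequalities of Chebyshev and Markov, $N^{-1}\sum_iq^i(\Theta_r)\ge\rho/4$ except with probability $O(1/N+\ell/n)$. On this event, the client average of $\langle U\rangle$ is at least $(\rho/4)\log(1/w(\Theta_r))$.

Call a client *regular* if $\langle A'\rangle\le\ell^2$ and $\min_rw(\Theta_r)\ge e^{-\ell^3}$. Since $N\ge\log n$, Markov's inequality shows that a client is irregular with probability $O(1/\ell)$.

Let $E_j=\{\theta:\|f_\theta-g_z\|>c_1\delta_j\}$. Every $z\in\mathcal Z$ is at distance at least $\rho/2$ from $\mathcal Z_1$ or from $\mathcal Z_2$. Hence $E_j$ contains $\Theta_1$ or $\Theta_2$.

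For fixed $\theta$, the set $\{z\in\mathcal Z:\theta\notin E_j\}$ meets at most $C$ cubes of level $j$. So for fixed $w$,
$$Z_w=\sum_{j=0}^J\int\exp\big(h_j\mathbf 1\{\theta\notin E_j\}\big)dw$$
has mean at most $C\ell$. By Lemma A.2, the variable $\Xi=\log(1+Z_w)$, evaluated at the learned prior, has mean at most $C\log\ell$. By (A.1), every distribution $q^\circ$ satisfies
$$h_j\big(1-q^\circ(E_j)\big)\le\mathrm{KL}(q^\circ\|w)+\Xi.\tag{A.5}$$

Take a regular client and $3\log\ell\le j\le J$. Markov's inequality gives $q(E_j)\le C\ell^2(\delta_0/\delta_j)^2$, so $\log(1/q(E_j))\ge ce^{2j}$ by (2). Apply Lemma 3 with $r=\min(\kappa,\,j-3\log\ell)$. It gives
$$\log\frac1{q^\circ(E_j)}\ge c\ell^6-J\ge\ell^5.$$
If $r=\kappa$, then $q^\circ=w$, which contradicts $w(E_j)\ge e^{-\ell^3}$. Hence $r=j-3\log\ell$. Since $h_j\le h_0$, inequality (A.5) becomes
$$h_j+j-\kappa\le3\log\ell+\Xi+e^{-\ell^5}h_0.$$

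For smaller $j$, and for irregular clients, we use only $h_j\le h_0$. In all cases,
$$(h_0+\omega-\kappa)_+\le(h_0-\kappa)_++3\log\ell+\Xi+e^{-\ell^5}h_0+J\,\mathbf 1\{\text{irregular}\}.$$
Take expectations and use $H\le\log Q\le Ce^{2\ell}$. ∎

## Appendix B: Proof of Theorem 2

We show that two posterior draws carry hardly more information than one, so averaging them cannot reduce the error.

Write $\approx$ for equality up to $o_P(\ell)$. Here $h_0=O(1)$ and $\omega=\ell+O(1)$. By (6), each of $\kappa$, $\langle G^2\rangle$, $\langle A\rangle$, $\langle A'\rangle$ and $\langle G\sqrt A\rangle$ is $\approx\ell$. Call a client *good* if $\kappa\le\ell+\sqrt\ell$ and $\langle A'\rangle\le\ell^2$. This has probability tending to one.

Standardize so that $w=\mathcal N(0,I)$. Take good clients of distinct types, with coordinate means $\mu_m,\mu'_m$ and variances $v_m,v'_m$. Their posteriors put all but $C\ell^2/n$ of their mass on disjoint sets, so $\int\sqrt{dq\,dq'}\le C\ell/\sqrt n$. The Gaussian formula for this integral gives
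$$\frac{\log n}3\le\sum_m\left[\frac{(\mu_m-\mu_m')^2}{4(v_m+v_m')}+\frac12\log\cosh\frac{\log v_m-\log v_m'}2\right]\le\frac{C\ell}{\min_m(v_m+v_m')}+C\ell.$$
The last step uses $\kappa+\kappa'\le C\ell$, convexity of $\log\cosh$, and $\log\cosh t\le C\psi(e^t)$.

So in some coordinate both variances are at most $v_*=\ell^2/\log n$. Such a coordinate accounts for at least $\ell-\log\ell-1/2$ of $\kappa$. A good client therefore has at most one such coordinate, and its other coordinates contribute at most $2\sqrt\ell$. With probability tending to one, two types have good clients. All good clients then share the same coordinate $m$.

Define a law $w^{(m)}$ on pairs $(\theta,\theta')$ as follows. Draw $\theta\sim w$ and $\theta'_m\sim\mathcal N(\theta_m,v_*)$, and draw the other coordinates of $\theta'$ independently from $w$. A good client has $e^{-2\kappa-1}\le v_m\le v_*$, so
$$\mathrm{KL}(q\otimes q\|w^{(m)})\le\kappa+2\sqrt\ell+\frac12\Big(\log\frac{v_*}{v_m}+\frac{2v_m}{v_*}-1\Big)\le\ell+C\sqrt\ell.$$

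Let the subscript 2 refer to the function $(f_\theta+f_{\theta'})/2$, integrated under $q\otimes q$. Apply (A.1), (A.2) and Lemma A.2 with the index set $\mathcal W\times\{1,\dots,T\}$. Since $\langle A_2'\rangle\le\langle A'\rangle$, this gives
$$\langle G_2^2+V_2\rangle\le\ell+o_P(\ell).$$
The quantity $G\sqrt A$ is linear in $\Delta$, so $\langle G_2\sqrt{A_2}\rangle\approx\ell$. Therefore
$$0\le\langle Y_2+V_2\rangle=\langle A_2\rangle+\langle G_2^2+V_2\rangle-2\langle G_2\sqrt{A_2}\rangle\le\langle A_2\rangle-\ell+o_P(\ell).$$
Convexity gives $\langle A_2\rangle\le\langle A\rangle\approx\ell$. Hence $\langle A_2\rangle\approx\ell$ and $\langle V_2\rangle\approx0$, so $\langle A_2'\rangle\approx\ell$.

Finally,
$$\frac{n\bar R}{2\sigma^2}=2\langle A_2'\rangle-\langle A'\rangle\approx\ell,$$
so $\bar R/e_n\to1$ in probability. Convergence in mean follows because $0\le\bar R\le R$, and $R/e_n\to1$ in mean by Theorem 1. ∎
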